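\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\GI}{G^{\mathrm{I}}}
\newcommand{\GII}{G^{\mathrm{II}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Reassembling a Securitized NFT: Equilibrium Gains from Trade in Partnership Dissolution Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reassembling a Securitized NFT}
\institute{}
\maketitle

\begin{abstract}
A securitized Non-Fungible Token (NFT) becomes whole again only when one holder buys out all the others. We ask how much of the available gains from trade such a buyout can realize when the holders are risk neutral, have private values and have no budget limits. We study the classical first-price and second-price dissolution auctions. Both always end with a single owner, balance the budget, use no prior, and never hurt a truthful bidder. For independent values, we prove that a public fair coin between the two obtains at least $1/4$ of the first-best gains from trade in every Bayesian Nash equilibrium. This holds for any number of holders and any positive shares, with no equilibrium refinement. For independent values, the first-price auction alone obtains $3/10$ if nobody holds a majority, and its worst case is $\Theta(\sqrt s)$ if a majority holder owns $1-s$. For arbitrarily correlated values and equilibria without underbidding, the worst case of the second-price auction is exactly $1-r_0/(1-r_1)$, where $r_0\ge r_1$ are the two largest shares.
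\end{abstract}

\section{Introduction}

Securitization splits a Non-Fungible Token (NFT) into fungible shares, so that an expensive and illiquid asset can be traded in small pieces. Putting the pieces together again is harder. They belong to many people, each of whom privately knows what the asset is worth to him.

Chen, Cheng, Deng, Huang and Rong~\cite{absnft} proposed the ABSNFT scheme for this purpose. In its repurchase process each minority holder names a price, and then either sells his shares or buys as many again. The process needs no outside price, and a truthful bidder never loses. They show that repeating it gives the NFT to the right owner when there are two fully informed holders, and they leave open the case of many holders with private values. A single round need not reassemble the NFT: a majority holder who is outbid sells only as many shares as his opponents already own.

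We study the design question behind their work. Is there a repurchase rule that meets the following four requirements, however many holders there are and however the shares are divided?

\begin{itemize}
\item \emph{Completeness.} The process always ends with a single owner.
\item \emph{Safety.} A holder who bids his value never loses, whatever the others do.
\item \emph{Self-sufficiency.} Payments sum to zero, and the contract uses neither a price oracle nor the distributions of values.
\item \emph{Efficiency.} Every equilibrium realizes a constant fraction of the first-best gains from trade.
\end{itemize}

These requirements pull against each other. Completeness removes the option of not trading, so the realized gains may be negative. With two holders, a truthful equilibrium of a rule with the first three properties would have to be fully efficient, which is impossible in general when the shares are lopsided~\cite{cgk,ms}. Strategic bidding therefore cannot be avoided. Moreover, each bid is an offer both to buy and to sell. A holder who lowers it to buy cheaply risks being bought out cheaply.

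\subsection{Main Contributions}

We let the highest bidder buy all other shares at a common unit price, which is either the highest or the second-highest bid. Throughout, holders are risk neutral, have private values, own positive shares, and can pay for what they win.

\begin{itemize}
\item Firstly, we answer the question affirmatively for independent values. If a public fair coin selects the price rule, every Bayesian Nash equilibrium obtains at least $1/4$ of the first-best gains from trade (Theorem~\ref{thm:main}). The distributions may be asymmetric and irregular, and we do not exclude dominated strategies. For comparison, with one owner and one outside buyer, even a mechanism that knows the distributions cannot guarantee more than $1/2$~\cite{lqrw}.

\item Secondly, we determine what the first-price rule achieves without the coin, again for independent values (Theorem~\ref{thm:first}). It obtains $3/10$ when nobody holds a majority. When a majority holder owns $1-s$, its worst case is $\Theta(\sqrt s)$.

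\item Thirdly, we find the exact guarantee of the second-price rule for arbitrarily correlated values, over equilibria in which nobody bids below his value (Theorem~\ref{thm:corr}). For every share vector it is $1-r_0/(1-r_1)$, where $r_0\ge r_1$ are the two largest shares. So in these equilibria a widely held NFT is reassembled almost efficiently.
\end{itemize}

\subsection{Related Works}

Our model is the partnership dissolution problem of Cramton, Gibbons and Klemperer~\cite{cgk}. The two price rules are the extreme cases of their $(k+1)$-price auction, and are also called the winner's-bid and loser's-bid auctions~\cite{mcafee}. With unequal shares such auctions are inefficient~\cite{abs}, and a bidder's stake makes him overbid under the second-price rule~\cite{burkart}. Wasser~\cite{wasser} studies existence and uniqueness of equilibrium for two asymmetric partners. Loertscher and Wasser~\cite{lw} characterize optimal mechanisms for known distributions.

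The closest approximation results are those of Blumrosen and Dobzinski~\cite{bd}. Their prior-free Pivot Mechanism is truthful and obtains a $1-r_0$ fraction of the optimal welfare, but it lets the second-highest bidder keep his shares. They also reduce dissolution to bilateral trade by selling each holder's block separately. Their benchmark, welfare, includes the value of the initial shares, so it can be approximated without creating any gains from trade.

For bilateral trade, tossing a coin to choose who makes the offer was analyzed by Brustle et al.~\cite{bcwz}. Deng et al.~\cite{dmsw} proved that this obtains a constant fraction of the first-best gains. The constant was raised to $1/3.15$ by Fei~\cite{fei} and later to $1/e$ by Bei, Wu and Zhou~\cite{bwz}. With known distributions the optimal constant is $1/2$, both in bilateral trade~\cite{lqrw} and in matching markets~\cite{blwz}. These market mechanisms can be run block by block, but they need the distributions and may leave the NFT divided. To our knowledge, no rule meeting all four requirements was known.

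We borrow two tools. One is the use of randomized deviations in price-of-anarchy proofs~\cite{rst}, in particular deviations drawn from the distribution of opposing bids~\cite{ffgl}. The other is Fei's inequality for bilateral trade (Lemma~\ref{lem:bilateral}).

Section~\ref{sec:scheme} describes the scheme, and Section~\ref{sec:bidding} bounds equilibrium utilities. Sections~\ref{sec:main} to~\ref{sec:corr} contain the three theorems. Section~\ref{sec:disc} discusses collusion, outside bidders, budgets and lazy bidders.

\section{NFT Repurchase Scheme}\label{sec:scheme}

\subsection{Basic Setting}

There are holders $N_0,\dots,N_k$, with $k\ge1$. Holder $N_i$ owns a fraction $r_i$ of the securities, where $r_0\ge r_1\ge\dots\ge r_k>0$ and $\sum_i r_i=1$. We write $r=r_0$ and $s=1-r_0$. Note that $r_j\le\min\{s,1/2\}$ for $j\ge1$. Holder $N_i$ privately knows his value $v_i\ge0$ for the complete NFT, and values a fraction $x$ of it at $xv_i$. The values have finite means, and their joint distribution is known to the holders but not to the contract.

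If $N_w$ ends up with the NFT, the \emph{gains from trade} are $v_w-\sum_i r_iv_i$. The \emph{first best} is
\[
\FB=\E\Big[\max_i v_i-\sum_i r_iv_i\Big].
\]

\subsection{NFT Repurchase Process}

\begin{mechanism}\label{mech}
{\bf (Repurchase Mechanism)} The contract tosses a fair coin and announces either the first-price rule or the second-price rule. Then each $N_i$ submits a sealed bid $p_i\ge0$.
\begin{itemize}
\item The price $P$ is the highest bid under the first-price rule, and the second-highest bid under the second-price rule.
\item A highest bidder receives all shares and pays $r_jP$ to every other holder $N_j$.
\end{itemize}
\end{mechanism}

Our guarantees hold for any tie-breaking rule. The utility of $N_i$, measured against keeping his shares, is
\[
u_i=\big(\one[N_i\text{ wins}]-r_i\big)(v_i-P).
\]
These utilities sum to the gains from trade. The mechanism is clearly complete and self-sufficient. It is safe because $P$ is at most the winner's bid and at least every loser's bid.

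An \emph{equilibrium} of either rule is a Bayesian Nash equilibrium, possibly mixed, with $\E[P]<\infty$ so that expected utilities are defined. An equilibrium of Mechanism~\ref{mech} consists of one equilibrium of each rule. We denote their expected gains from trade by $\GI$ and $\GII$, so the mechanism obtains $(\GI+\GII)/2$.

\section{Bidding with Independent Values}\label{sec:bidding}

In Sections~\ref{sec:bidding} to~\ref{sec:first} the values are independent. Fix an equilibrium of each rule. Let $B_i=\max_{j\ne i}p_j$ and $V=\max_{j\ge1}v_j$. For $t\ge0$, define
\begin{align*}
&f_i=\Pr[v_i\le t],\quad z_i=1-f_i,\quad b=\Pr[V>t],\\
&h_i=\Pr[B_i\le t],\quad H=\Pr[P\le t]&&\text{under the first-price rule},\\
&g_i=\Pr[B_i>t]&&\text{under the second-price rule}.
\end{align*}
We usually omit the argument $t$. Integrals without limits are over $[0,\infty)$.

Let $Z$ be the number of values above $t$, and let $\Phi=\Pr[Z\ge1]-\sum_i r_iz_i$. Then $\FB=\int\Phi$, and
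\begin{equation}\label{eq:phi}
\sum_i r_if_i=\Phi+\Pr[Z=0],\qquad \sum_i(1-r_i)z_i=\Phi+\E(Z-1)^+.
\end{equation}
We will bound the equilibrium utilities below by an integral over $t$ and compare the integrand with $\Phi$. The first lemma relates bids to values. It is the reason why no equilibrium refinement is needed.

\begin{lemma}\label{lem:bids}
\begin{enumerate}
\item[(a)] $f_ih_i\le H\le h_j$ for all $i,j$ and $t$.
\item[(b)] For each $t$, either $H=0$ or $h_0\ge1-b$.
\item[(c)] There is $t^*\in[0,\infty]$ such that $g_0\ge b$ for $t<t^*$, and $z_ig_i=0$ for all $i$ and all $t\ge t^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under the first-price rule, replacing a bid $p_i>v_i$ by $v_i$ changes nothing if $p_i$ loses, and is a strict improvement if $p_i$ wins. So almost surely the winner bids at most his value. Hence $v_i\le t$ and $B_i\le t$ imply $P\le t$, which gives $f_ih_i\le H$. Also $H\le h_j$, since $B_j\le P$. Likewise $p_0\le t$ and $V\le t$ imply $P\le t$. By independence, $\Pr[p_0\le t]\Pr[V\le t<B_0]=0$, which gives (b).

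Under the second-price rule, replacing a bid $p_i<v_i$ by $v_i$ never hurts. It is a strict improvement on the event
\[
p_i\le t<v_i\quad\text{and exactly one other bid exceeds }t,
\]
because there $u_i\le r_i(t-v_i)<0$. So this event is null. Let $t^*$ be the essential supremum of the price.

Suppose $t<t^*$. If $\Pr[p_j\le t<v_j]=0$ for all $j\ge1$, then $g_0\ge b$. Otherwise take $j$ for which this probability is positive. The number of bids above $t$ among the holders other than $N_j$ is a sum of independent indicators. It is positive with positive probability, and it is almost surely not $1$. So two of the indicators equal $1$ almost surely, and $g_0=1$.

Suppose $t\ge t^*$. By independence, at most one holder bids above $t$ with positive probability. If $g_i>0$, this holder is not $N_i$. The null event above then has probability $z_ig_i$. \qed
\end{proof}

Next we measure what a holder can gain by bidding below his value under the first-price rule, or above it under the second-price rule. With $g_i(y-)=\Pr[B_i\ge y]$, define the nonnegative functions
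\begin{align*}
A_i(v)&=\sup_{0\le y\le v}\int_y^v\big(h_i(y)-r_ih_i(t)\big)\,dt,\\
C_i(v)&=\sup_{y\ge v}\int_v^y\big(g_i(y-)-(1-r_i)g_i(t)\big)\,dt.
\end{align*}

\begin{lemma}\label{lem:utility}
The equilibrium gains satisfy
\begin{align*}
\GI&\ge\sum_i\Big(\int r_if_i(1-h_i)+\E A_i(v_i)\Big),\\
\GII&\ge\sum_i\Big(\int(1-r_i)z_i(1-g_i)+\E C_i(v_i)\Big).
\end{align*}
\end{lemma}

\begin{proof}
Let $N_i$ have value $v$. Under the first-price rule, as his bid decreases to $y\le v$, his utility tends to $(1-r_i)(v-y)$ if $B_i\le y$, and to $r_i(B_i-v)$ otherwise. In both cases the limit equals
\[
r_i(B_i-v)^++\int_y^v\big(\one[B_i\le y]-r_i\one[B_i\le t]\big)\,dt.
\]
Under the second-price rule, as his bid increases to $y>v$, his utility tends to $(1-r_i)(v-B_i)$ if $B_i<y$, and to at least $r_i(y-v)$ otherwise. So the limit is at least
\[
(1-r_i)(v-B_i)^++\int_v^y\big(\one[B_i\ge y]-(1-r_i)\one[B_i>t]\big)\,dt.
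\]
The truthful bid gives this bound for $y=v$. None of these deviations is profitable, and $B_i$ is independent of $v_i$. Take the expectation over $B_i$, the supremum over $y$ and the expectation over $v_i$, and then sum over $i$. \qed
\end{proof}

Since $h_i,g_i\le1$, the definitions give
\begin{equation}\label{eq:linear}
\begin{aligned}
A_i(v)&\ge(v-y)\big(h_i(y)-r_i\big)^+&&(y\le v),\\
C_i(v)&\ge(y-v)\big(g_i(y-)-1+r_i\big)^+&&(y\ge v).
\end{aligned}
\end{equation}
Further bounds come from bidding a random quantile of $B_i$. For $0<\rho<1$ and $x\in[0,1]$, let
\[
\psi_\rho(x)=(x-\rho)^+\Big(\rho+\big(\tfrac12-\rho\big)\frac{x-\rho}{1-\rho}\Big).
\]
When $x\ge\rho$, the second factor lies between $\rho$ and $1/2$. Hence
\begin{equation}\label{eq:psi}
\psi_\rho(x)\ge\min\{\rho,\tfrac12\}\,(x-\rho)^+.
\end{equation}

\begin{lemma}\label{lem:quantile}
\begin{enumerate}
\item[(a)] Let $M$ be an atomless distribution on $[0,1]$, and let $\varphi(x)=\int_0^x(q-r_ix)\,dM(q)$. Then $A_i(v)\ge\int_0^v\varphi(h_i)$.
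\item[(b)] If $r_i\le\frac12$, then $A_i(v)\ge(1-r_i)\int_0^v(h_i-\frac12)^+$. If $r_i\ge\frac12$, then $A_i(v)\ge\frac12\int_0^v(h_i-r_i)^+$.
\item[(c)] $C_i(v)\ge\int_v^\infty\psi_{1-r_i}(g_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Draw $q$ from $M$. Let $y$ be the smaller of $v$ and $\min\{t:h_i(t)\ge q\}$. For $t<v$, we have $y\le t$ exactly when $q\le h_i(t)$, and then $h_i(y)\ge q$. Average the integral defining $A_i(v)$ over $q$.

(b) If $r_i\le\frac12$, take $M$ uniform on $[\frac12,1]$. Then
\[
\varphi(x)=(x-\tfrac12)^+\big(\tfrac12+(1-2r_i)x\big)\ge(1-r_i)(x-\tfrac12)^+.
\]
If $r_i\ge\frac12$, take $M$ uniform on $[r_i,1]$. Then $\varphi=\psi_{r_i}$, and \eqref{eq:psi} applies.

(c) Put $\rho=1-r_i$ and draw $q$ uniformly from $[\rho,1]$. Let $y$ be the larger of $v$ and $\min\{t:g_i(t)\le q\}$. For $t\ge v$, we have $t<y$ exactly when $q<g_i(t)$, and then $g_i(y-)\ge q$. So the averaged integrand at $t$ is at least $\E[(q-\rho g_i)\one[q<g_i]]=\psi_\rho(g_i)$. \qed
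\end{proof}

\section{Multi-Player Repurchase Game}\label{sec:main}

This section proves $\GI+\GII\ge\FB/2$. Both sums in \eqref{eq:phi} are at least $\Phi$. The first counts what the holders could gain by selling, and the second what they could gain by buying. We show that a holder without a majority earns about half of a convex combination of his two terms, with a weight $\kappa$ that is the same for everybody.

For each $t$, let
\[
\widehat H=\max\{H,\tfrac12\},\quad \kappa=2\widehat H-1,\quad x_i=(h_i-\widehat H)^+,\quad m_i=\min\{\kappa z_i,\,f_ix_i\}.
\]
These quantities satisfy
\begin{equation}\label{eq:x}
(h_i-\tfrac12)^+=\tfrac\kappa2+x_i,\qquad f_ix_i\le z_i\widehat H,\qquad \sum_i x_i\le1-\kappa.
\end{equation}
The first two relations follow from Lemma~\ref{lem:bids}(a). For the third, the events $\{B_i\le t<p_i\}$ are disjoint subsets of $\{P>t\}$, so $\sum_i(h_i-H)\le1-H$. If some $x_i$ is positive, it follows that $\sum_i x_i\le(1-H)-(\widehat H-H)=1-\widehat H\le1-\kappa$.

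For a holder with $r_i\le\frac12$, define
\[
\sigma_i=r_if_i(1-h_i)+(1-r_i)z_i(1-g_i)+\tfrac12f_i(g_i-1+r_i)^+.
\]
By Lemma~\ref{lem:quantile}(c) and \eqref{eq:psi}, this holder contributes at least $\int\sigma_i+\E A_i(v_i)$ to the sum of the two bounds in Lemma~\ref{lem:utility}.

\begin{lemma}\label{lem:sigma}
If $r_i\le\frac12$, then $2\sigma_i\ge(1-\kappa)r_if_i-2r_i^2m_i$.
\end{lemma}

\begin{proof}
The first term of $\sigma_i$ is at least $r_if_i(1-\widehat H-x_i)$. The other two sum to at least $r_i\min\{(1-r_i)z_i,f_i/2\}$, because $(1-g_i)+(g_i-1+r_i)^+\ge r_i$. Since $x_i\le\frac12$, we get
\[
\sigma_i\ge r_if_i(1-\widehat H)-r_i\big(f_ix_i-(1-r_i)z_i\big)^+.
\]
It remains to show that $f_ix_i-(1-r_i)z_i\le r_im_i$. By \eqref{eq:x}, the left side is at most
\[
z_i(\widehat H-1+r_i)=r_i\kappa z_i-(1-2r_i)(1-\widehat H)z_i\le r_i\kappa z_i.
\]
It is also at most $r_if_ix_i$, because $z_i\ge f_ix_i$. \qed
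\end{proof}

\subsection{Analysis without a Majority Holder}

\begin{lemma}\label{lem:nomajority}
If $r\le\frac12$, then $\GI+\GII\ge\FB/2$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:utility} and~\ref{lem:quantile}, $\GI+\GII\ge\int\Delta$, where $\Delta=\sum_i[\sigma_i+(1-r_i)z_i\kappa/2]$. Lemma~\ref{lem:sigma} and \eqref{eq:phi} give
\[
2\Delta\ge\Phi+(1-\kappa)\Pr[Z=0]+\kappa\,\E(Z-1)^+-\tfrac12\sum_i m_i.
\]
Let $F_i=\prod_{j\ne i}f_j$. A minimum is at most a convex combination, so
\[
m_i\le(1-F_i)\kappa z_i+F_if_ix_i=\kappa\Pr[v_i>t,\ Z\ge2]+x_i\Pr[Z=0].
\]
Using $Z\one[Z\ge2]\le2(Z-1)^+$ and \eqref{eq:x}, we get $\sum_i m_i\le2\kappa\,\E(Z-1)^++(1-\kappa)\Pr[Z=0]$. Thus $2\Delta\ge\Phi$. \qed
\end{proof}

\subsection{Analysis with a Majority Holder}

Now let $r>\frac12$. In this subsection the index $j$ ranges over $1,\dots,k$. Define
\[
X=\min\{b,s\}-\sum_j r_jz_j,\qquad \Phi'=X+z_0(s-b)^+.
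\]
Since $\Phi=sz_0+f_0b-\sum_j r_jz_j$, we have
\begin{equation}\label{eq:split}
\Phi=\Phi'+f_0(b-s)^+,\qquad \sum_j r_jf_j=X+(s-b)^+\ge\Phi'.
\end{equation}
We treat $\Phi'$ much as before. The term $f_0(b-s)^+$ is a bilateral trade problem, in which $N_0$ sells to the minority with the top $s$-quantile of its demand removed. For it we use the following inequality of Fei~\cite{fei}.

\begin{lemma}\label{lem:bilateral}
Let $S:[0,\infty)\to[0,1]$ be nondecreasing and right-continuous, and let $c(q)=\min\{t:S(t)\ge q\}$ for $0<q<\sup S$. Let $\nu$ be a finite measure on $[0,\infty)$ whose tail $D(t)=\nu((t,\infty))$ is integrable. Put
\[
\pi_B(v)=\sup_{0\le y\le v}(v-y)S(y),\qquad \pi_S(v)=\sup_{y\ge v}(y-v)\,\nu([y,\infty)).
\]
Then, with $\beta=1-1/e$,
\[
\int\pi_B\,d\nu+\int_0^{\sup S}\pi_S(c(q))\,dq\ge\beta\int SD.
\]
\end{lemma}
Appendix A proves the inequality in this form. We apply it to
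\[
S=(f_0h_0-s)^+,\qquad D=(b-s)^+\one[t<t^*].
\]
By Lemma~\ref{lem:bids}, $S\le(h_j-r_j)^+$ and $D\le(g_0-s)^+$. So \eqref{eq:linear} gives
\begin{equation}\label{eq:pi}
A_j\ge\pi_B\quad\text{for all }j,\qquad C_0\ge\pi_S.
\end{equation}

No utility may be counted for both parts of $\Phi$, so we divide the holders' types between them. Let $J\ge1$ be the smallest index with $v_J=V$. Let $L$ be the event that $V$ lies in its lowest $1-s$ quantile, with atoms split by independent randomization. Thus $\Pr[L,\,V>t]=(b-s)^+$. Put
\[
w_j=z_j-\Pr[L,\ J=j,\ V>t].
\]
This is the probability that $v_j>t$ and that $N_j$ is not used as the buyer in the bilateral problem.

\begin{lemma}\label{lem:account}
$\GI+\GII\ge\int(\Delta_1+\Delta_2)$, where
\begin{align*}
\Delta_1&=\sum_j\big[\sigma_j+(1-r_j)w_j(h_j-\tfrac12)^+\big]+\tfrac12z_0(h_0-r)^+,\\
\Delta_2&=rf_0(1-h_0)+\beta SD+sz_0(1-g_0)+\min\{f_0,s\}\,\psi_s(g_0).
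\end{align*}
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $\min\{V,t^*\}$ restricted to $L$. Its tail is $D$. Bound $A_j(v_j)$ by \eqref{eq:pi} on $L\cap\{J=j\}$, and by Lemma~\ref{lem:quantile}(b) elsewhere. Since $\pi_B$ is nondecreasing,
\[
\sum_j\E A_j(v_j)\ge\int\pi_B\,d\nu+\sum_j\int(1-r_j)w_j(h_j-\tfrac12)^+.
\]
Let $c_0$ be the quantile function of $v_0$. Bound $C_0(c_0(q))$ by Lemma~\ref{lem:quantile}(c) for $q\le s$, and by \eqref{eq:pi} for $q>s$. Since $S\le(f_0-s)^+$, we have $c_0(s+q)\le c(q)$. As $\pi_S$ is nonnegative and nonincreasing,
\[
\E C_0(v_0)\ge\int\min\{f_0,s\}\,\psi_s(g_0)+\int_0^{\sup S}\pi_S(c(q))\,dq.
\]
Finally, $\E A_0(v_0)\ge\frac12\int z_0(h_0-r)^+$ by Lemma~\ref{lem:quantile}(b). Substitute these bounds into Lemma~\ref{lem:utility} and apply Lemma~\ref{lem:bilateral}. \qed
\end{proof}

\begin{lemma}\label{lem:delta1}
$2\Delta_1\ge\Phi'$ for every $t$.
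\end{lemma}

\begin{proof}
If $H=0$, then $\kappa=m_j=0$, and the claim follows from Lemma~\ref{lem:sigma} and \eqref{eq:split}. Otherwise $h_0-r\ge s-b$ by Lemma~\ref{lem:bids}(b). By Lemma~\ref{lem:sigma} and \eqref{eq:x}, it then suffices to show
\begin{equation}\label{eq:goal}
(1-\kappa)\sum_j r_jf_j+\sum_j(1-r_j)w_j(\kappa+2x_j)-X\ \ge\ 2\sum_j r_j^2m_j.
\end{equation}
Let $Z'$ be the number of $j\ge1$ with $v_j>t$. Then
\[
\sum_j w_j=\E Z'-(b-s)^+\ge\min\{b,s\}+\Pr[Z'\ge2].
\]
Since $w_j\le z_j$, it follows that $\sum_j(1-r_j)w_j\ge X+\Pr[Z'\ge2]$. Now use \eqref{eq:split}, $1-\kappa\ge\sum_j x_j$ and $2(1-r_j)\ge1$. The left side of \eqref{eq:goal} is at least
\[
\kappa\Pr[Z'\ge2]+\sum_j x_j\big(w_j+(s-b)^+\big).
\]
Let $b_j$ be the probability that some minority holder other than $N_j$ has value above $t$. We have $z_jb_j\le\Pr[Z'\ge2]$ and $\sum_j2r_j\le1$. Hence $\Pr[Z'\ge2]\ge\sum_j2r_jz_jb_j$. Also $w_j\ge z_j-(b-s)^+$ and $b\le z_j+b_j$, so
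\[
w_j+(s-b)^+\ge(z_j+s-b)^+\ge(r_j-b_j)^+.
\]
The left side of \eqref{eq:goal} is therefore at least
\[
\sum_j\big[2r_j\kappa z_jb_j+x_j(r_j-b_j)^+\big]\ge\sum_j2r_jm_j\big[b_j+(r_j-b_j)^+\big]\ge2\sum_j r_j^2m_j.
\]
This proves \eqref{eq:goal}. \qed
\end{proof}

\begin{lemma}\label{lem:delta2}
$2\Delta_2\ge f_0D$ for every $t$.
\end{lemma}

\begin{proof}
We may assume $D>0$, so that $D\le g_0-s\le r$. Since $0\le(f_0-s)^+-S\le f_0(1-h_0)$, the first two terms of $\Delta_2$ sum to at least $\beta(f_0-s)^+D$. It suffices to show, for all $f\in[0,1]$, that
\[
\beta(f-s)^+D+s(1-f)(1-g_0)+\min\{f,s\}\,\psi_s(g_0)\ge\tfrac12fD.
\]
Both sides are linear in $f$ on $[0,s]$ and on $[s,1]$, and the case $f=0$ is clear.

For $f=s$, put $a=(g_0-s)/r\in(0,1]$. Then $1-g_0=r(1-a)$, and the left side equals
\[
sr\big[r(1-a)+a\big(s+(\tfrac12-s)a\big)\big]=sr\big[\tfrac a2+(1-a)\big(r-(\tfrac12-s)a\big)\big].
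\]
This is at least $sra/2\ge sD/2$.

For $f=1$, by \eqref{eq:psi} the left side is at least $(\beta(1-s)+s^2)D\ge(\beta-\beta^2/4)D$. Finally, $\beta-\beta^2/4>0.53$. \qed
\end{proof}

These lemmas together give the main result.

\begin{theorem}\label{thm:main}
For any number of holders, any positive shares and any independent values with finite means, every equilibrium of Mechanism~\ref{mech} has expected gains from trade at least $\FB/4$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:nomajority} covers $r\le\frac12$, so let $r>\frac12$. For $t<t^*$, Lemmas~\ref{lem:delta1} and~\ref{lem:delta2} and \eqref{eq:split} give $2(\Delta_1+\Delta_2)\ge\Phi$. For $t\ge t^*$, note that all terms of $\Delta_1$ and $\Delta_2$ are nonnegative. So Lemma~\ref{lem:bids}(c) and \eqref{eq:phi} give
\[
\Delta_1+\Delta_2\ge\sum_{i=0}^k(1-r_i)z_i(1-g_i)=\sum_{i=0}^k(1-r_i)z_i\ge\Phi.
\]
By Lemma~\ref{lem:account}, $\GI+\GII\ge\FB/2$. \qed
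\end{proof}

\section{Repurchase Game without the Coin}\label{sec:first}

With one owner and one outside buyer, the first-price rule amounts to an offer by the buyer, which guarantees no positive fraction of $\FB$ (see~\cite{fei}). Shared ownership changes this. The next theorem shows by how much.

\begin{theorem}\label{thm:first}
Let the values be independent and the shares positive.
\begin{enumerate}
\item[(1)] If $r_0\le\frac12$, every equilibrium of the first-price rule has $\GI\ge\frac3{10}\FB$.
\item[(2)] If $r_0=1-s>\frac12$, every equilibrium of the first-price rule has $\GI\ge\frac{\sqrt s}{51}\FB$.
\item[(3)] For every $s\in(0,\frac12)$, there are independent values for two holders with shares $(1-s,s)$ and an equilibrium, with ties going to $N_1$, such that $\FB>0$ and $\GI\le12\sqrt s\,\FB$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix B.

\section{Repurchase Game with Correlated Values}\label{sec:corr}

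Opinions about an NFT are often correlated. We now allow any joint distribution of private values and consider the second-price rule alone. Here we exclude bids below value, which are weakly dominated. Let
\[
\gamma=1-\frac{r_0}{1-r_1},\qquad v_{\max}=\max_i v_i.
\]

\begin{lemma}\label{lem:corr}
Consider any joint distribution of values and bids under the second-price rule with $\E[P]<\infty$. Suppose that $p_i\ge v_i$ for all $i$, and that no holder would raise his expected utility by always bidding his value. Then
\[
\GII\ge\gamma\,\FB+(1-r_0-r_1)\,\E(P-v_{\max})^+.
\]
\end{lemma}

\begin{proof}
Let $B_i'$ be the second-highest bid among the holders other than $N_i$, or $0$ if $k=1$. By bidding $v_i$, holder $N_i$ would get
\[
(1-r_i)(v_i-B_i)^++r_i(B_i'-v_i)^+.
\]
Fix the values and bids. For $t\ge0$, let $Q=\{i:v_i>t\}$ and $T=\{i:p_i>t\}\supseteq Q$, and write $r(Q)=\sum_{i\in Q}r_i$. The truthful utilities sum to $\int\omega$, where
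\[
\omega=\sum_{i\in Q}(1-r_i)\one\big[T=\{i\}\big]+\sum_{i\notin Q}r_i\one\big[|T\setminus\{i\}|\ge2\big].
\]
The realized first best is $\int_0^{v_{\max}}(1-r(Q))$.

Let $t<v_{\max}$, so that $Q\ne\emptyset$. If $|T|\ge3$ or $T=Q$, then $\omega=1-r(Q)$. The only other case is $Q=\{j\}$ and $T=\{i,j\}$. There
\[
\frac{\omega}{1-r(Q)}=1-\frac{r_i}{1-r_j}\ge\gamma.
\]
The inequality is immediate if $j\ge1$. If $j=0$, it follows from $r_i\le r_1$ and $r_0(1-r_0)-r_1(1-r_1)=(r_0-r_1)(1-r_0-r_1)\ge0$.

For $v_{\max}\le t<P$, we have $Q=\emptyset$ and $|T|\ge2$, so $\omega\ge1-r_0-r_1$. Integrate and take expectations. \qed
\end{proof}

The factor $\gamma$ cannot be improved for any share vector.

\begin{theorem}\label{thm:corr}
Fix any positive shares. Consider all joint distributions of private values with $0<\FB<\infty$, and all equilibria of the second-price rule in which nobody bids below his value. The infimum of $\GII/\FB$ is exactly $1-r_0/(1-r_1)$.
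\end{theorem}
The lower bound is Lemma~\ref{lem:corr}, and Appendix C constructs matching equilibria. For example, if nobody owns more than $5\%$ of the NFT, these equilibria realize more than $94\%$ of the first best. With only two holders there is no guarantee.

Chen et al.~\cite{absnft} also ask whether a repurchase can serve as a price oracle. Since $\GII\le\FB$, Lemma~\ref{lem:corr} gives the following answer for the second-price rule.

\begin{corollary}
With at least three holders, in every equilibrium of the second-price rule without underbidding, the price is at least the second-highest value and
\[
\E(P-v_{\max})^+\le\frac{r_0}{(1-r_1)(1-r_0-r_1)}\,\FB.
\]
\end{corollary}

\section{Discussion}\label{sec:disc}

\subsection{Collusion and Multiple Addresses}

A contract sees addresses, so ownership that looks dispersed may be concentrated. Theorem~\ref{thm:main} is unaffected, because neither the coin nor the constant depends on the shares.

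Suppose that the holders are divided into fixed coalitions, whose members pool their information and can make side payments. Apart from tie-breaking, a coalition gains nothing from any bid other than its highest. Such bids do not affect the price when it loses, and cannot lower the price when it wins. So let each coalition $K$ submit one bid, and give the NFT to its highest-value member if it wins. With $r_K=\sum_{i\in K}r_i$ and $v_K=\max_{i\in K}v_i$, its total utility is
\[
\big(\one[K\text{ wins}]-r_K\big)(v_K-P)+\sum_{i\in K}r_i(v_K-v_i).
\]
The first term is the utility of a single holder. The second is nonnegative, does not depend on the bids, and also appears in the first best. Applying Theorem~\ref{thm:main} to the coalitions gives the following.

\begin{corollary}
With independent values, every equilibrium of this game among two or more coalitions obtains at least $\FB/4$.
\end{corollary}

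\subsection{Outside Bidders and Approximate Equilibria}

Call bids \emph{cautious} if $p_i\le v_i$ under the first-price rule and $p_i\ge v_i$ under the second-price rule. For cautious bids, Lemma~\ref{lem:bids} holds directly with $t^*=\infty$, even if some shares are zero. The remaining proofs go through with the convention $\psi_0=\psi_1=0$ in Lemma~\ref{lem:quantile}. They use only three facts: the values are independent, each $v_i$ is independent of the other holders' bids, and no deviation that depends only on $v_i$ is profitable.

So for cautious bids, Theorem~\ref{thm:main} extends to outside bidders who own nothing, and to coarse correlated equilibria whose correlating device is independent of the values. If the holders' expected gains from deviating total at most $\eta$ under each rule, the guarantee becomes $\FB/4-\eta$.

We do not claim that exact equilibria exist for all distributions. For bounded values, cautious approximate equilibria always do. Round the values to a finite grid of step $\delta$, downward for the first-price rule and upward for the second-price rule. Take a mixed equilibrium of the finite game with cautious grid bids. Against grid bids, any real bid can be replaced by a cautious grid bid at a loss of at most $\delta$. Rounding a value changes each utility by at most $\delta$. Thus no holder can gain more than $3\delta$ by deviating.

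\subsection{Budget Constraints and Lazy Bidders}

Theorem~\ref{thm:main} assumes that every holder is strategic and can pay for all the other shares. Lemma~\ref{lem:corr} needs less. A lazy holder who stores his value in the contract as a default bid, as in the value predetermination scheme of~\cite{absnft}, satisfies its hypotheses automatically.

If $N_i$ cannot bid more than $\bar p_i$, consider a second-price equilibrium with $p_i\ge\min\{v_i,\bar p_i\}$ for all $i$. A holder whose limit binds bids exactly $\bar p_i$. So Lemma~\ref{lem:corr} applies to the capped values $\min\{v_i,\bar p_i\}$. Both the gains and the safety guarantee are then measured in capped values.

\section{Conclusion}

With independent private values and no budget limits, a securitized NFT can always be reassembled by a safe, budget-balanced and prior-free rule that keeps a quarter of the first-best gains in every equilibrium. We also found the order of the worst case of the first-price rule for independent values, and the exact worst case of the second-price rule without underbidding for correlated values.

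We do not claim that $1/4$ is tight. It remains open to find the best constant, to extend Theorem~\ref{thm:main} to holders with budgets, and to treat NFTs with a common-value component.

\appendix
\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:bilateral}}

\begin{proof}
The argument is that of Fei~\cite{fei}, written in quantiles; see also~\cite{hw}. For $v\ge0$ and $x\le S(v)$, let $I_v(x)=\int_0^x(v-c(q))\,dq$. Then $I_v(S(v))=\int_0^vS$. Since $\pi_B(v)\ge q(v-c(q))$ for $0<q<S(v)$,
\[
I_v(S(v))-I_v(S(v)/e)\le\pi_B(v).
\]
If $eq<\sup S$, the choice $y=c(eq)$ gives
\[
\pi_S(c(q))\ge\big(c(eq)-c(q)\big)\,\nu\big(\{v:S(v)\ge eq\}\big).
\]
Integrating over $q$,
\begin{align*}
\int_0^{\sup S}\pi_S(c(q))\,dq&\ge\int\!\!\int_0^{S(v)/e}\big(c(eq)-c(q)\big)\,dq\,d\nu(v)\\
&=\int\big[I_v(S(v)/e)-I_v(S(v))/e\big]\,d\nu(v).
\end{align*}
Adding the two bounds leaves $\beta\int I_v(S(v))\,d\nu(v)=\beta\int SD$. \qed
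\end{proof}

\subsection*{B. Proof of Theorem~\ref{thm:first}}

\begin{proof}
(1) For $r_i\le\frac12$, let $d_i=r_if_i(1-h_i)+(1-r_i)z_i(h_i-\frac12)^+$. By Lemmas~\ref{lem:utility} and~\ref{lem:quantile}(b), $N_i$ contributes at least $\int d_i$ to $\GI$. Let $\lambda=\min\{1,\frac{10}3(\widehat H-\frac12)\}$. We claim that
\begin{equation}\label{eq:three}
d_i\ge\tfrac3{10}\big[(1-\lambda)r_if_i+\lambda(1-r_i)z_i\big].
\end{equation}
If $H\ge\frac45$, this follows from $h_i\ge H$. Otherwise, by \eqref{eq:x}, the left side minus the right side is at least $r_if_i/5-x_i(r_i-z_i)$. This is nonnegative if $z_i\ge r_i$. If $z_i<r_i$, then
\[
x_i(r_i-z_i)\le\frac{4z_i}{5f_i}\,r_i(1-2z_i)\le\frac{r_if_i}5,
\]
because $f_i^2-4z_i(1-2z_i)=(1-3z_i)^2$. This proves \eqref{eq:three}. Summing it over $i$ and using \eqref{eq:phi} gives (1).

(2) Let $j$ range over $1,\dots,k$. Both $\sum_j r_jf_j$ and $\sum_j(1-r_j)z_j$ are at least $X$. If $H>0$, then \eqref{eq:three} and Lemma~\ref{lem:bids}(b) give
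\[
\sum_j d_j+\tfrac12z_0(h_0-r)^+\ge\tfrac3{10}\Phi'.
\]
If $H=0$, then $\lambda=0$, and the same inequality follows from \eqref{eq:split}. Hence $\int\Phi'\le\frac{10}3\GI$.

To bound $\int f_0(b-s)^+$, put $\tau=\sqrt s$, $\alpha=e^{-1/\tau}<\frac14$ and $\theta=\alpha/4$. We apply Lemma~\ref{lem:quantile}(a) with two further distributions. For $N_0$, the distribution function $M(q)=q^{2/s-1}$ gives $\varphi(x)=\frac s2x^{2/s}$. For $N_j$, take
\[
M(q)=\frac\xi s\big((q/\theta)^{s/r}-1\big)\quad\text{on }[\theta,1],\qquad \xi=\frac s{\theta^{-s/r}-1}.
\]
On $[\theta,1]$, the derivative of $\int_\theta^x(q-sx)\,dM(q)$ is $rxM'(x)-sM(x)=\xi$. Since $r_j\le s$, we get $\varphi(x)\ge\xi(x-\theta)^+$. Moreover,
\[
\frac sr\ln\frac1\theta\le2\tau(1+\tau\ln4)\le4\tau,
\]
and $e^{4\tau}-1\le24\tau$ for $\tau\le1/\sqrt2$. So $\xi\ge\tau/24$, and
\[
\GI\ge\int\Big[rf_0(1-h_0)+\frac\tau{24}\sum_j z_j(h_j-\theta)^++\frac s2z_0h_0^{2/s}\Big].
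\]
For each $t$, one of the three terms is at least $\frac\tau{48}f_0(b-s)^+$.
\begin{itemize}
\item If $h_0\le1-\tau/4$, the first term is at least $\tau rf_0/4$, and $r\ge(b-s)^+$.
\item If $h_0>1-\tau/4$ and $f_0\ge\alpha$, then $h_j-\theta\ge f_0h_0-f_0/4\ge f_0/2$. The second term is at least $\tau f_0b/48$.
\item If $h_0>1-\tau/4$ and $f_0<\alpha$, then $h_0\ge e^{-\tau/3}$. So $h_0^{2/s}\ge\alpha e^{1/(3\tau)}\ge\alpha/(3\tau)$. Since $z_0\ge\frac34$, the third term is at least $\tau\alpha/8\ge\tau f_0/8$.
\end{itemize}
By \eqref{eq:split}, $\FB\le(\frac{10}3+\frac{48}\tau)\GI\le\frac{51}\tau\GI$.

(3) Keep $\tau$ and $\alpha$ as above. Let $U_0,U_1\in[\alpha,1]$ be independent, with $\Pr[U_i\ge u]=K_i(u)$ for $u\le1$, where
\[
K_0(u)=\min\{1,(\alpha/u)^r\},\qquad K_1(u)=\min\{1,(\alpha/u)^{2s}\}.
\]
Each has an atom only at $1$. Let $v_1=1$ and $v_0=1-W$, where $W=U_0/2$ if $U_0<1$, and $W=1$ otherwise. Holder $N_i$ bids $1-U_i$. To see that this is an equilibrium, it suffices to consider bids that do not exceed the value.

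If $N_1$ bids $1-u$, he gets $uK_0(u)-s\int_0^uK_0$. This equals $r\alpha$ on $[\alpha,1]$ and is smaller for $u<\alpha$. If $v_0=0$, the bid $0$ is optimal for $N_0$. If $v_0>0$ and $N_0$ bids $1-u$ with $W\le u<1$, he gets a constant plus $(u-W)K_1(u)-r\int_W^uK_1$. The derivative is $s$ for $u<\alpha$, and $sK_1(u)(2W/u-1)$ for $u>\alpha$. So $u=2W=U_0$ is optimal. The bid $0$ loses ties and is no better than the limit $u\uparrow1$.

Here $\FB=r\,\E W$, and the realized gains are at most $W\one[N_1\text{ wins}]$. Given any $U_0<1$, holder $N_1$ wins with probability at most $1-\alpha^{2s}\le2\tau$. Hence $\GI\le2\tau\,\E W+\alpha^r$. Finally,
\[
\E W\ge\frac12\int_\alpha^1K_0=\frac{\alpha^r(1-e^{-\tau})}{2s}\ge\frac{\alpha^r}{4\tau}.
\]
Thus $\GI\le6\tau\,\E W\le12\tau\,\FB$. \qed
\end{proof}

\subsection*{C. Proof of the Upper Bound in Theorem~\ref{thm:corr}}

\begin{proof}
In a rare main state, $N_0$ overbids and only $N_2,\dots,N_k$ gain significantly. Frequent decoy states, which have almost no gains from trade, deter the other holders from overbidding by much.

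Let $0<\delta<\varepsilon<1$ and $\Lambda=1/(\delta\ln(1+1/\delta))$. Choose $\delta$ so small that $2\Lambda\delta\le\varepsilon$. Let $Y\in[\varepsilon,1+\varepsilon]$ have the continuous tail $K(y)=\Pr[Y>y]$ that equals $(\varepsilon/y)^{r_0}$ on $[\varepsilon,1]$ and falls linearly to $0$ on $[1,1+\varepsilon]$. We describe the distribution of values up to normalization.
\begin{itemize}
\item \emph{Main state}, of mass $1$. Here $v_1=Y-\delta$ if $Y<1$, and $v_1=Y$ otherwise. All other values are $0$.
\item \emph{Decoy states}. Let $\mu$ be the law of $v_1$ in the main state restricted to $\{Y<1\}$, plus a unit mass at $0$. Draw $u$ from $\Lambda\mu$, and set $v_0=u+\delta$ and $v_j=u$ for all $j\ge1$.
\end{itemize}
Each $N_j$ with $j\ge1$ bids $v_j+\delta$ if $v_j<1$, and $v_j$ otherwise. Holder $N_0$ bids $1$ if $v_0=0$. If $v_0=u+\delta$, he bids $u+R$, where $\Pr[R>x]=\delta/x$ for $x\ge\delta$. Nobody bids below his value. We check that all these bids are best responses.

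\emph{Holder $N_0$.} His value tells him the kind of state. In a decoy state all other bids equal $v_0$, so no bid earns more than the $0$ that he gets. In the main state $B_0=Y$. A bid $y<\varepsilon$ earns at most $r_0\varepsilon$. A bid $y\ge\varepsilon$ earns
\[
yK(y)-(1-r_0)\int_0^yK.
\]
This equals $r_0\varepsilon$ on $[\varepsilon,1]$. On $[1,1+\varepsilon]$ its derivative is $yK'+r_0K\le K(1)(1-1/\varepsilon)<0$, and after that it is constant. So the bid $1$ is optimal.

\emph{Holder $N_1$ with $v_1\ge1$.} He knows that the state is the main state and that $B_1=1$. Winning at price $1$ is optimal.

\emph{Holder $N_j$, $j\ge1$, with value $u<1$.} His posterior odds of the main state against a decoy state are at most $1:\Lambda$. In both he loses and has nonnegative utility, and a lower bid cannot raise the price. Consider a bid $u+x$ with $x>\delta$. In a decoy state it earns
\[
x\Pr[R>x]-(1-r_j)\,\E\min\{R,x\}=r_j\delta-(1-r_j)\delta\ln(x/\delta),
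\]
instead of $r_j\delta$. In the main state, winning gives negative utility, because the price is then at least $1$. If he still loses, the price rises by at most $x-\delta$ and stays within $[\varepsilon,1+\varepsilon]$. So he gains at most $r_j\min\{x-\delta,1\}$ there. By concavity of the logarithm,
\[
\Lambda\delta\ln(x/\delta)=\frac{\ln(x/\delta)}{\ln(1+1/\delta)}\ge\min\{x-\delta,1\}.
\]
Since $r_j\le1-r_j$, the deviation is not profitable.

It remains to compare the gains. In the main state, $N_0$ and $N_1$ each earn at most $\varepsilon$ in expectation, and the others together earn at most $(1-r_0-r_1)\E Y$. The decoy states contribute at most $2\Lambda\delta\le\varepsilon$. The main state contributes at least $(1-r_1)(\E Y-\varepsilon)$ to the first best. Therefore
\[
\frac{\GII}{\FB}\le\frac{(1-r_0-r_1)\,\E Y+3\varepsilon}{(1-r_1)(\E Y-\varepsilon)}.
\]
Since $\E Y\ge\varepsilon\ln(1/\varepsilon)$, the right side tends to $\gamma$ as $\varepsilon\to0$. \qed
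\end{proof}

\end{document}
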